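# A Short Convergence Proof for the Inexact-Feasible Quantum Interior Point Method over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Augustino and Terlaky for their inexact-feasible quantum interior point method. Under their parameter conditions and the first of their two residual assumptions, a full step remains in the Frobenius neighborhood of the central path. This holds for every symmetric cone and every Monteiro–Zhang scaling. Their formula for the new duality gap is valid exactly when the residual has trace zero, as it does for exact steps, and otherwise needs a trace term. Their iteration bound follows for every fixed positive step parameter and polynomially bounded initial gap.

### Article Outline

Introduction · Preliminaries · IPMs over Symmetric Cones · Technical Results · The QIPM and Its Convergence · Conclusion · References

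**Keywords**

Interior point method · Symmetric cone · Inexact Newton step · Monteiro–Zhang family · Peirce decomposition

**MSC Codes**

90C51, 90C25

## Introduction

This article concerns the convergence of quantum interior point methods (QIPMs) for symmetric conic optimization (SCO). Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, and let $\mathcal K$ be its cone of squares. Every symmetric cone has this form [6]. For a surjective linear map $A:\mathcal J\to\mathbb R^m$ and data $b\in\mathbb R^m$, $c\in\mathcal J$, the primal and dual problems are

$$\min_x\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max_{(y,s)}\{b^\top y: A^\top y+s=c,\ s\in\mathcal K\}.$$

They include linear optimization (LO), second-order conic optimization (SOCO) and semidefinite optimization (SDO).

A primal-dual interior point method (IPM) scales the problem before taking a Newton step. The possible scalings yield the Monteiro–Zhang (MZ) family of directions, which contains the Alizadeh–Haeberly–Overton [1] and Nesterov–Todd [11] directions. Monteiro [9] proved polynomial convergence of the whole family for SDO, and Monteiro and Tsuchiya [10] did so for SOCO. Schmieta and Alizadeh [12] carried Monteiro's argument to the cones that come from associative algebras, a class which omits the exceptional 27-dimensional cone. Their later work [13] treats all symmetric cones, for the scalings that make the two iterates operator commute.

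QIPMs, introduced by Kerenidis and Prakash [8], solve the Newton system only approximately. Augustino et al. [3] showed for SDO how to keep the iterates exactly feasible nonetheless, which leads to an inexact-feasible method of the kind analyzed by Gondzio [7]. A recent SOCO version [2] builds on [10]. Augustino and Terlaky [4] state the corresponding result for SCO. Their main theorem [4, Theorem 6] describes one iteration, and its proof runs through a chain of lemmas adapted from [3, 9, 12].

That theorem is proved here, as Theorem 1, from two lemmas and one Newton estimate. The first lemma says that a certain operator $T_x$ is a contraction. The second says that, after $T_x$ is applied, the Newton equation of any MZ direction differs by a small bilinear term from the one at $x=e$. From there the calculation is the familiar one for LO [14, Chapter 5].

The proof keeps the whole parameter range of [4] and uses only the first of its two residual assumptions. It needs no associative algebra, so the exceptional cone is included. It also needs no skew-symmetric parts, no separate primal and dual step bounds, and no continuity argument in the step length. Only textbook facts on Jordan algebras are quoted.

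One correction is unavoidable. The duality gap formula in [4, Theorem 6(b)] is true for exact steps, but an inexact step adds the trace of its residual; see Remark 2. Corollary 1 recovers the iteration bound in spite of this term, for every fixed step parameter $\delta>0$.

The closest precedent for the method is [10]. There the operator $T_x$ is used for Lorentz cones, and the transformed Newton operator is estimated through explicit formulas for those cones. Lemma 2 is a counterpart of that estimate for all Euclidean Jordan algebras. The distance inequality in Lemma 1 is known [9, 13], and the linear-plus-quadratic form of Proposition 1 is the usual one for inexact Newton methods [5]. The contribution of this article is Lemma 2, with its direct proof, and the short route from it to the theorem.

Section "Preliminaries" collects the algebraic facts, and section "IPMs over Symmetric Cones" sets up the Newton system. The estimates are proved in section "Technical Results" and applied in section "The QIPM and Its Convergence."

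## Preliminaries

The facts in this section can be found in [6, Chapters II–IV].

### Euclidean Jordan Algebras

Write $\circ$ for the product of $\mathcal J$ and $e$ for its identity. The inner product is $\langle a,z\rangle=\operatorname{tr}(a\circ z)$, and $\|\cdot\|$ is the associated Frobenius norm. In particular, $\operatorname{tr}a=\langle a,e\rangle$ and $\|e\|=\sqrt r$. The operators

$$L(a)z=a\circ z,\qquad Q_a=2L(a)^2-L(a^2)$$

are self-adjoint.

Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_if_i$ in a Jordan frame $f_1,\dots,f_r$. The frame is orthonormal and sums to $e$, and $x\in\operatorname{int}(\mathcal K)$ exactly when all $\lambda_i>0$. Hence $\|x-\tau e\|<\tau$ implies $x\in\operatorname{int}(\mathcal K)$. For $p\in\operatorname{int}(\mathcal K)$, the operator $Q_p$ maps $\operatorname{int}(\mathcal K)$ onto itself, and

$$Q_pe=p^2,\qquad Q_p^{-1}=Q_{p^{-1}},\qquad Q_{p^{1/2}}^2=Q_p,\qquad Q_{Q_pa}=Q_pQ_aQ_p. \tag{1}$$

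### The Peirce Decomposition

A Jordan frame determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. Here $\mathcal J_{ii}=\mathbb Rf_i$, and $\mathcal J_{ij}=\mathcal J_{ji}=\{a:f_i\circ a=f_j\circ a=a/2\}$ for $i\ne j$. The component of $a$ in $\mathcal J_{ij}$ is written $a_{ij}=a_{ji}$. By [6, Theorem IV.2.1],

$$\begin{aligned}
\mathcal J_{ij}\circ\mathcal J_{ij}&\subset\mathcal J_{ii}+\mathcal J_{jj},\\
\mathcal J_{ij}\circ\mathcal J_{jk}&\subset\mathcal J_{ik}&&\text{if } i\ne k,\\
\mathcal J_{ij}\circ\mathcal J_{kl}&=\{0\}&&\text{if }\{i,j\}\cap\{k,l\}=\emptyset.
\end{aligned}\tag{2}$$

If $x=\sum_i\lambda_if_i$, then $L(x)$ acts on $\mathcal J_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$, and $Q_x$ acts as $\lambda_i\lambda_j$. It follows that $\|x\circ z\|\le\|x\|\,\|z\|$ for all $x,z\in\mathcal J$.

Finally, for distinct $i,j,k$,

$$\|a\circ z\|^2=\tfrac18\|a\|^2\|z\|^2\qquad(a\in\mathcal J_{ij},\ z\in\mathcal J_{jk}). \tag{3}$$

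This standard identity [6, Section IV.2] is quickly verified. Applying the polarized Jordan identity $[L(z),L(a^2)]+2[L(a),L(a\circ z)]=0$ to $f_k$ gives $a\circ(a\circ z)=\frac12a^2\circ z$. Since $a^2\in\mathcal J_{ii}+\mathcal J_{jj}$ and $\langle a^2,f_j\rangle=\frac12\|a\|^2$, the right side equals $\frac18\|a\|^2z$. Now take the inner product with $z$.

## IPMs over Symmetric Cones

### The Central Path and Its Neighborhood

For $x\in\operatorname{int}(\mathcal K)$, $s\in\mathcal J$ and $\tau\in\mathbb R$, put

$$\mu=\frac{\langle x,s\rangle}{r},\qquad d_\tau(x,s)=\|Q_{x^{1/2}}s-\tau e\|,\qquad d(x,s)=d_\mu(x,s).$$

The central path consists of the strictly feasible points with $d(x,s)=0$. Its neighborhood $\mathcal N_F(\gamma)$ consists of the feasible $(x,y,s)$ with $x,s\in\operatorname{int}(\mathcal K)$ and $d(x,s)\le\gamma\mu$.

Expanding the square with (1) gives

$$d_\tau(x,s)^2=\langle s,Q_xs\rangle-2\tau\langle x,s\rangle+r\tau^2=d(x,s)^2+r(\tau-\mu)^2. \tag{4}$$

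Thus $d\le d_\tau$ for every $\tau$. The middle expression and (1) also show that

$$d_\tau(Q_px,Q_p^{-1}s)=d_\tau(x,s)\qquad\text{for all }p\in\operatorname{int}(\mathcal K). \tag{5}$$

### The Inexact Newton System

Fix $\sigma\in(0,1]$ and a scaling element $p\in\operatorname{int}(\mathcal K)$, and let $H_p(x,s)=(Q_px)\circ(Q_p^{-1}s)$. The method of [4] computes coordinates of $\Delta x$ in a basis of the nullspace of $A$, together with $\Delta y$, and sets $\Delta s=-A^\top\Delta y$. Whatever the error of the quantum solver, the direction therefore satisfies

$$A\Delta x=0,\qquad A^\top\Delta y+\Delta s=0, \tag{6a}$$

$$H_p(\Delta x,s)+H_p(x,\Delta s)=\sigma\mu e-H_p(x,s)+\xi \tag{6b}$$

for some residual $\xi\in\mathcal J$. An exact solution of system (13) of [4] is the case $\xi=0$. By (6a), $\langle\Delta x,\Delta s\rangle=0$.

The accuracy demanded of the solver in [4] is

$$\|\xi\|\le\beta\,d_{\sigma\mu}(x,s). \tag{AR1}$$

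A second assumption there, (AR2), bounds a similarity transform of $\xi$. It is not needed below.

## Technical Results

For $x\in\operatorname{int}(\mathcal K)$, define

$$T_x=Q_{x^{1/2}}L(x)^{-1},\qquad\text{so that}\qquad T_x(x\circ z)=Q_{x^{1/2}}z .$$

The first lemma is used twice: on the residual, and to measure the centrality of the new iterate.

**Lemma 1** *Let $x\in\operatorname{int}(\mathcal K)$. Then $\|T_xz\|\le\|z\|$ for all $z\in\mathcal J$, and $T_xe=e$. Consequently, $d_\tau(x,s)\le\|x\circ s-\tau e\|$ for all $s\in\mathcal J$ and $\tau\in\mathbb R$.*

***Proof*** In the Peirce decomposition of a frame of $x$, the operator $T_x$ acts on $\mathcal J_{ij}$ as $2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$. This number lies in $(0,1]$ and equals $1$ when $i=j$. The last claim follows from $Q_{x^{1/2}}s-\tau e=T_x(x\circ s-\tau e)$. □

The next lemma shows that $T_x$ nearly undoes the effect of scaling on a product, however ill-conditioned $x$ may be.

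**Lemma 2** *Let $x\in\operatorname{int}(\mathcal K)$ and $Q=Q_{x^{1/2}}$. For $u,w\in\mathcal J$, define*

$$E(u,w)=T_x\big(Qu\circ Q^{-1}w\big)-u\circ w .$$

*Then $\|E(u,w)\|\le\|u\|\,\|w-e\|$.*

***Proof*** Expand $u$ and $w$ in the Peirce decomposition of a frame of $x$, and consider one component of each. By (2), there are three cases.

- If their index sets are disjoint, their product is zero.
- If their index sets are equal, the scalars contributed by $Q$ and $Q^{-1}$ cancel, and $T_x$ fixes the product. The pair contributes nothing to $E$.
- Otherwise the pair is $(u_{ij},w_{jk})$ for a unique triple $(i,j,k)$ with $i\ne k$, where $j$ may equal $i$ or $k$. The product lies in $\mathcal J_{ik}$, and its coefficient in $E$ is

$$\frac{2\sqrt{\lambda_i\lambda_k}}{\lambda_i+\lambda_k}\cdot\frac{\sqrt{\lambda_i\lambda_j}}{\sqrt{\lambda_j\lambda_k}}-1=\frac{\lambda_i-\lambda_k}{\lambda_i+\lambda_k}.$$

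Writing $g_{ik}=\sum_{j=1}^ru_{ij}\circ w_{jk}\in\mathcal J_{ik}$ for $i\neq k$, one obtains

$$E(u,w)=\sum_{i<k}\frac{\lambda_i-\lambda_k}{\lambda_i+\lambda_k}\,(g_{ik}-g_{ki}). \tag{7}$$

Let $U$ be the symmetric $r\times r$ matrix with $U_{ii}=\|u_{ii}\|$ and $U_{ij}=\|u_{ij}\|/\sqrt2$ for $i\ne j$. Then $\|U\|_F=\|u\|$. Define $W$ from $w$ in the same way. For $i\ne k$ and every $j$,

$$\|u_{ij}\circ w_{jk}\|=U_{ij}W_{jk}/\sqrt2 .$$

This is (3) when $j\notin\{i,k\}$, and otherwise it holds because $f_i$ and $f_k$ act on $\mathcal J_{ik}$ as $1/2$. Hence $\|g_{ik}\|\le(UW)_{ik}/\sqrt2$. The terms of (7) are mutually orthogonal and their coefficients lie in $(-1,1)$, so

$$\|E(u,w)\|^2\le2\sum_{i\ne k}\|g_{ik}\|^2\le\|UW\|_F^2\le\|u\|^2\|w\|^2 .$$

For $w=e$ one has $g_{ik}=g_{ki}=u_{ik}/2$, so $E(u,e)=0$. Thus $E(u,w)=E(u,w-e)$, and the bound just proved gives the claim. □

The two lemmas yield the estimate for one Newton step. From now on, $\hat x=x+\Delta x$, $\hat y=y+\Delta y$ and $\hat s=s+\Delta s$.

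**Proposition 1** *Let $x,s,p\in\operatorname{int}(\mathcal K)$, and let $(\Delta x,\Delta y,\Delta s)$ satisfy (6). Suppose that $\beta,\rho\ge0$ satisfy*

$$d_{\sigma\mu}(x,s)\le\rho\mu,\qquad\|\xi\|\le\beta\rho\mu,\qquad\beta+4\rho\le1 .$$

*Then $\hat x\in\operatorname{int}(\mathcal K)$, and*

$$\langle\hat x,\hat s\rangle=\sigma\langle x,s\rangle+\operatorname{tr}\xi,\qquad d_{\sigma\mu}(\hat x,\hat s)\le(\beta\rho+4\rho^2)\mu . \tag{8}$$

***Proof*** Only (6b) and $\langle\Delta x,\Delta s\rangle=0$ are used. Taking the trace of (6b) gives the identity in (8).

For the remaining claims, apply $Q_p$ to $x$ and $\Delta x$, apply $\mu^{-1}Q_p^{-1}$ to $s$ and $\Delta s$, and divide $\xi$ by $\mu$. By (5), this reduces the proof to the case $p=e$, $\mu=1$, in which (6b) reads

$$\Delta x\circ s+x\circ(s+\Delta s)=\sigma e+\xi .$$

With $Q=Q_{x^{1/2}}$, put $u=Q^{-1}\Delta x$, $v=Q\Delta s$ and $w=Qs$. Applying $T_x$ to the last equation gives

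$$u\circ w+E(u,w)+w+v=\sigma e+T_x\xi . \tag{9}$$

By (4), $\|w-e\|\le\|w-\sigma e\|\le\rho$. Let $t=\|u+v\|$. Since $\langle u,v\rangle=0$, one has $t^2=\|u\|^2+\|v\|^2$, so $\|u\|\le t$ and $\|u\circ v\|\le t^2/2$. Rewrite (9) as

$$u+v=(\sigma e-w)+T_x\xi-u\circ(w-e)-E(u,w).$$

Lemmas 1 and 2 give $t\le\rho+\beta\rho+2\rho t$. As $\rho\le1/4$ and $1+\beta\le2(1-2\rho)$, it follows that $t\le2\rho<1$. In particular, $e+u$ and $\hat x=Q(e+u)$ lie in $\operatorname{int}(\mathcal K)$.

Next, (9) can also be written as

$$(e+u)\circ(w+v)-\sigma e=T_x\xi-E(u,w)+u\circ v .$$

Since $\hat s=Q^{-1}(w+v)$, equation (5) and the two lemmas yield

$$d_\sigma(\hat x,\hat s)=d_\sigma(e+u,w+v)\le\beta\rho+\rho t+t^2/2\le\beta\rho+4\rho^2 .\qquad\square$$

**Remark 1** The same computation shows that the direction is well defined when $d(x,s)<\mu/2$. For the homogeneous version of (6), it gives $t\le2\|w-e\|\,t$. This forces $\Delta x=\Delta s=0$, and then $\Delta y=0$ because $A$ is surjective. The square system (6) therefore has exactly one solution for each $\xi$.

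## The QIPM and Its Convergence

Algorithm 1 is the method of [4], with the quantum subroutines represented by the accuracy they are required to deliver.

**Algorithm 1** Inexact-feasible QIPM for SCO

Input: $\gamma,\beta,\delta,\epsilon$ and a point $(x,y,s)\in\mathcal N_F(\gamma)$. Set $\sigma=1-\delta/\sqrt r$.

**while** $\mu=\langle x,s\rangle/r>\epsilon$:

1. Select any $p\in\operatorname{int}(\mathcal K)$.
2. Compute a solution of (6) whose residual obeys (AR1).
3. Replace $(x,y,s)$ by $(\hat x,\hat y,\hat s)$.

### One Iteration

The parameter conditions below are those of [4, Theorem 6].

**Theorem 1** *Let $\gamma,\beta\in(0,1)$, $\delta\in[0,\sqrt r)$ and $\sigma=1-\delta/\sqrt r$ satisfy*

$$\frac{2\sqrt2\gamma}{1-\gamma}\le1,\qquad\beta\sigma\le\sqrt{\frac{\gamma^2+(1-\sigma)^2r}{1-\gamma}},\qquad\beta\le1-\frac{\gamma}{\sqrt r}-\frac{21.7(\gamma^2+\delta^2)}{(2+\sqrt2)\,\sigma\gamma(1-\gamma)} . \tag{10}$$

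*Let $(x,y,s)\in\mathcal N_F(\gamma)$ and $p\in\operatorname{int}(\mathcal K)$, and let $(\Delta x,\Delta y,\Delta s)$ solve (6) with a residual obeying (AR1). Then*

*(a) $(\hat x,\hat y,\hat s)\in\mathcal N_F(\gamma)$;*

*(b) $\langle\hat x,\hat s\rangle=(1-\delta/\sqrt r)\langle x,s\rangle+\operatorname{tr}\xi$. In particular, the gap is multiplied by exactly $1-\delta/\sqrt r$ if the Newton system is solved exactly.*

***Proof*** Put $R=\sqrt{\gamma^2+\delta^2}$. Since $21.7/(2+\sqrt2)>6$, the last condition in (10) gives $6R^2\le\sigma\gamma(1-\gamma)$. As $\gamma\le R$ and $\sigma\le1$, this implies first $\gamma\le1/7$, then $R\le1/7$, and then $\sigma\ge1-\delta\ge6/7$. The middle condition now gives $\beta\le(7/6)^{3/2}R$. In summary,

$$6R^2\le\sigma\gamma,\qquad\gamma\le R\le\tfrac17,\qquad\sigma\ge\tfrac67,\qquad\beta\le\tfrac43R\le\tfrac4{21}. \tag{11}$$

By (4), $d_{\sigma\mu}(x,s)^2=d(x,s)^2+\delta^2\mu^2\le R^2\mu^2$. Hence Proposition 1 applies with $\rho=R$, which proves (b) and $\hat x\in\operatorname{int}(\mathcal K)$.

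Since $|\operatorname{tr}\xi|\le\sqrt r\,\|\xi\|$, the number $\hat\mu=\langle\hat x,\hat s\rangle/r$ satisfies $\hat\mu\ge(\sigma-\beta R)\mu>0$. By (11),

$$(1+\gamma)\beta R+4R^2\le\left(\tfrac87\cdot\tfrac43+4\right)R^2\le6R^2\le\sigma\gamma .$$

Together with (4) and (8), this gives

$$d(\hat x,\hat s)\le d_{\sigma\mu}(\hat x,\hat s)\le(\beta R+4R^2)\mu\le\gamma(\sigma-\beta R)\mu\le\gamma\hat\mu .$$

Thus $\|Q_{\hat x^{1/2}}\hat s-\hat\mu e\|<\hat\mu$, so $Q_{\hat x^{1/2}}\hat s$, and with it $\hat s$, lies in $\operatorname{int}(\mathcal K)$. The linear constraints are preserved by (6a), and (a) follows. □

**Remark 2** In [4], part (b) is printed without $\operatorname{tr}\xi$. This term cannot be dropped for inexact steps. Take $\gamma=\delta=\beta=1/20$, which satisfy (10) for every $r$, and a problem for which $x=s=e$ is feasible. Let $p=e$, and multiply the exact direction by $1-\beta$. The residual is then $\xi=\beta(1-\sigma)e$. It satisfies (AR1), and also (AR2), which coincides with (AR1) at $x=e$. Yet $\operatorname{tr}\xi=\beta\delta\sqrt r>0$.

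In this example $\|\xi\|=\beta\delta>\beta\gamma\sigma\mu$, so the bound $\|\xi\|\le\beta\gamma\sigma\mu$ in [4, Lemma 11] does not follow from those assumptions. The proof above needs only $\|\xi\|\le\beta R\mu$, which is implied by that bound as well as by (AR1).

### Iteration Complexity

It remains to show that the trace term cannot stall the method. The case $\delta=0$ must be excluded, since exact steps then leave the gap unchanged. Write $(x^{(k)},y^{(k)},s^{(k)})$ for the iterates and $\mu_k=\langle x^{(k)},s^{(k)}\rangle/r$.

**Corollary 1** *Suppose that the parameter conditions of Theorem 1 hold with $\delta>0$, and let $0<\epsilon<\mu_0$. Put $k_0=\lceil15\ln(1/\delta)\rceil$. Then Algorithm 1 stops after at most*

$$k_0+\left\lceil\frac{7}{3\delta}\left(k_0+\sqrt r\,\ln\frac{\mu_0}{\epsilon}\right)\right\rceil$$

*iterations. For fixed $\delta$ and $\mu_0$ polynomially bounded in $r$, this is the bound $\mathcal O(\sqrt r\log(r/\epsilon))$ of [4, Corollary 1].*

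***Proof*** By Theorem 1, all iterates lie in $\mathcal N_F(\gamma)$, so $\rho_k=d_{\sigma\mu_k}(x^{(k)},s^{(k)})/\mu_k$ is at most $R$. Proposition 1 with $\rho=\rho_k$ gives

$$\left|\frac{\mu_{k+1}}{\mu_k}-\sigma\right|\le\frac{\beta\rho_k}{\sqrt r},\qquad\frac{d(x^{(k+1)},s^{(k+1)})}{\mu_{k+1}}\le\frac{\beta+4\rho_k}{\sigma-\beta\rho_k}\,\rho_k\le\frac{56}{61}\,\rho_k ,$$

where the last step uses (11). By (4), $\rho_{k+1}^2\le\frac78\rho_k^2+\delta^2$, and therefore $\rho_k^2\le(7/8)^k+8\delta^2$.

For $k\ge k_0$ this gives $\rho_k\le3\delta$ and $\beta\rho_k\le4\delta/7$, so that $\mu_{k+1}/\mu_k\le1-3\delta/(7\sqrt r)$. For $k<k_0$ the ratio is at most $1+1/\sqrt r$. Hence, for $k\ge k_0$,

$$\sqrt r\,\ln\frac{\mu_k}{\mu_0}\le k_0-\frac{3\delta}{7}(k-k_0),$$

and the stated bound follows. □

## Conclusion

The convergence theorem of [4], with the trace term restored in its gap formula, has been reduced to two facts about the operator $T_x$. Both are read off from the Peirce decomposition, and they apply to every MZ direction over every symmetric cone.

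The analysis sees the linear solver only through (AR1), so it applies equally to classical inexact solvers. The running time in [4] is the product of the iteration count and the cost of one iteration. That cost, including its dependence on the condition number of the Newton system, has not been re-examined here.
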